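# The Cost of Efficiency in Weighted Composite Likelihood for Space and Space-Time Fields With a Nugget Effect

Claude

*Autonomous unpublished manuscript*

We determine how much Godambe information can be drawn from $B$ pairs of observations when the pairs and their weights, of either sign, are chosen optimally. For any Gaussian model with a nugget, the optimum is given by a convex program, up to a factor depending only on the number of parameters and the relative size of the nugget. Our main result evaluates the optimum, with its exact constant, as $B\to\infty$. It concerns the variance parameter of a noisy Gaussian field with a power-law spectral tail, observed at $n$ uniform random sites in a cube. This includes the Matérn family and space-time models with different smoothness in space and time. If the Fisher information has order $n^\lambda$, the best $B$ pairs carry information of order $\min(B,n^{2-\lambda})^{\lambda/(2-\lambda)}$. In this setting every scheme with $O(n)$ pairs has vanishing efficiency, and the planar exponential model needs of the order of $n^{4/3}$ pairs. We also bound the information for arbitrary sites and for count and binary data.

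KEY WORDS: Composite likelihood; Fixed domain asymptotics; Godambe information; Incomplete U-statistics; Optimal weights.

## 1. INTRODUCTION

Fitting a covariance function by maximum likelihood generally takes $O(n^3)$ operations for $n$ observations. Methods for large space and space-time datasets give up some precision to avoid this cost, and it is important to know how much has to be given up.

Composite likelihood (CL) replaces the likelihood by a product of low-dimensional terms (Lindsay 1988). Curriero and Lele (1999) used the differences between pairs of observations. Bevilacqua, Gaetan, Mateu, and Porcu (2012) attached weights to these pairs and tuned a cutoff distance through the Godambe information. Their examples suggested that the cheaper choices are often also the more precise ones, although the wave model was an exception. They left aside the optimal estimating function, which requires the covariance matrix of all the pairwise scores.

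Related work has compared particular weights (Davis and Yau 2011; Bevilacqua and Gaetan 2015), introduced nearest-neighbor pairs (Caamaño-Carrillo et al. 2024), and thinned those pairs at random (Bevilacqua, Cuevas-Pacheco, and Caamaño-Carrillo 2026). Lindsay, Yi, and Sun (2011) discussed the selection problem in general, and Huang and Ferrari (2021) approached it with an $\ell_1$ penalty. Bachoc, Bevilacqua, and Velandia (2019) showed that consecutive pairs can be efficient on a fixed interval, for the exponential model without a nugget.

With a nugget, the precision of the full likelihood on a fixed domain has been studied by Chen, Simpson, and Ying (2000), Tang, Zhang, and Banerjee (2021), and Castruccio (2026). To our knowledge, the best precision attainable with a given number of pairs has not been determined.

In this article, we determine it for Gaussian models with a nugget. We first reduce the joint choice of pairs and weights to a convex program, which is accurate up to a constant in general and asymptotically exact on a fixed domain when $B/n\to\infty$. We then obtain, in Proposition 2, the exact curve of information against cost for the variance parameter, under uniform random sampling and a power-law spectral tail. No choice of pairs and weights exceeds this curve, and a weighted sum of squared differences attains it. It shows that efficiency in this setting requires a number of pairs per observation that grows as a power of $n$.

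Several tools are borrowed. The relaxation is the Boolean relaxation of Pilanci, Wainwright, and El Ghaoui (2015), related to the norm of Argyriou, Foygel, and Srebro (2012). Its rounding starts from Maurey's sampling argument (see Shalev-Shwartz, Srebro, and Zhang 2010) and uses subsets of maximal volume (see Avron and Boutsidis 2013). The optimal estimator is an incomplete U-statistic (Blom 1976). Schrab et al. (2022) studied how rates depend on cost for such statistics in kernel testing.

Section 2 defines the problem and gives the convex program. Section 3 contains the asymptotic results, Section 4 some examples, and Section 5 the conclusions. Proofs are in the Appendices.

## 2. CL ESTIMATION UNDER A BUDGET

Let $Z$ be a zero-mean Gaussian field on $\mathbb R^d$, where one coordinate may be time. We observe
$$Y_i=\mu+Z(s_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with $N(0,\tau^2)$ errors that are independent of each other and of $Z$, and $\tau^2>0$. The covariance matrix $\Sigma=K+\tau^2\mathrm{Id}$ depends smoothly on $\theta\in\mathbb R^p$. Write $\Sigma_k=\partial\Sigma/\partial\theta_k$, and let $S_k$ be the corresponding likelihood score. The parameter of interest is $\theta_1$.

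Consider a sum $\phi=\sum_b\psi_b(Y_b)$ of square-integrable functions of blocks of observations. Its *cost* is the number of pairs $\{i,j\}$ that lie in a common block. The blocks and functions may depend on the sites and on the parameter value, but the blocks may not depend on $Y$. Define
$$V(B)=\inf\{\operatorname{var}\phi:\ \text{cost}\le B,\ \operatorname{cov}(\phi,S_k)=\delta_{1k}\ \text{for all }k\},\qquad I(B)=1/V(B).\tag{2}$$

Let $\Psi$ be a composite score of cost at most $B$, with sensitivity $H=E[\Psi S']$ and variability $J=\operatorname{var}\Psi$. The first component of $H^{-1}\Psi$ is admissible in (2). Hence the sandwich variance $[H^{-1}J(H^{-1})']_{11}$ is at least $V(B)$.

This applies to marginal, conditional, and difference likelihoods with arbitrary weights. It also applies to block likelihoods and to the approximation of Vecchia (1988) for the observed values. The value $V(\infty)$ is the Cramér–Rao bound.

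Expand each $\psi_b$ in Hermite polynomials of $Y_b$. The scores have degree two, so removing all other degrees preserves the constraints and does not increase the variance. Thus
$$V(B)=\min\{v(A):A\in\mathcal A,\ \#\{i<j:A_{ij}\ne0\}\le B\},\qquad v(A)=2\operatorname{tr}(A\Sigma A\Sigma),\tag{3}$$
where $\mathcal A$, assumed nonempty, consists of the symmetric matrices with $\operatorname{tr}(A\Sigma_k)=\delta_{1k}$. If also $A\mathbf 1=0$, then
$$Y'AY=-\sum_{i<j}A_{ij}(Y_i-Y_j)^2 .$$
After centering, this is a weighted score based on differences, with weights of either sign.

Problem (3) is combinatorial. We relax it by giving each pair an inclusion probability $\pi_{ij}\in[0,1]$:
$$V_c(B)=\inf\Big\{v(A)+4\tau^4\sum_{i<j}A_{ij}^2(\pi_{ij}^{-1}-1):\ A\in\mathcal A,\ \sum_{i<j}\pi_{ij}\le B\Big\},\tag{4}$$
with $0/0=0$. The program is convex, because
$$v(A)=2\{\operatorname{tr}(AKAK)+2\tau^2\operatorname{tr}(AKA)+\tau^4\operatorname{tr}A^2\}\tag{5}$$
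shows that $v(A)-4\tau^4\sum_{i<j}A_{ij}^2$ is a nonnegative quadratic form.

**Proposition 1.** In model (1), for any sites and any covariance function:

(i) If $B\ge2p$, then
$$V_c(B)\le V(B)\le 64(1+p)^2\,(\max_i\Sigma_{ii}/\tau^2)^2\,V_c(B).$$

(ii) Let $0<\epsilon\le1/4$. Suppose that the sites can be split into $N$ groups, within each of which $\operatorname{var}\{Z(s_i)-Z(s_j)\}\le\epsilon^2\tau^2$. There is a constant $C_p$, depending only on $p$, such that
$$V(B)\le(1+C_p\epsilon)V_c(B)\quad\text{whenever } B\ge C_p\,nN\epsilon^{-3}.$$

**Remarks:**

1. For a fixed continuous covariance on a compact domain and a fixed nugget, $N$ does not depend on $n$. Then $V(B)/V_c(B)\to1$ as $B/n\to\infty$, uniformly over the sites.

2. Put $\|A\|_1=\sum_{i<j}|A_{ij}|$. The choice $\pi_{ij}=\min(1,B|A_{ij}|/\|A\|_1)$ and the Cauchy–Schwarz inequality give
$$V_c(B)\le\inf_{A\in\mathcal A}\{v(A)+4\tau^4\|A\|_1^2/B\}\le2V_c(B).\tag{6}$$

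## 3. ASYMPTOTIC EFFICIENCY OF THE BEST WEIGHTED CL

### 3.1 Setup

Throughout, Lebesgue measure on frequencies is divided by $(2\pi)^d$. Let $Z$ have covariance $K(h)=\sigma^2\int e^{i\omega'h}f(\omega)\,d\omega$. Take $\theta=(\log\sigma^2,\tau^2)$ and put $\rho=\sigma^2/\tau^2$. We use the following conditions.

- (S1) The function $q$ is even, continuous, and positive away from the origin. It satisfies $q(D_x\omega)=xq(\omega)$ for $x>0$, where $D_x=\operatorname{diag}(x^{e_1},\dots,x^{e_d})$, $e_j>0$, and $\lambda=\sum_je_j<1$.
- (S2) The function $f$ is even, continuous, and positive, and $f(\omega)q(\omega)\to1$ as $|\omega|\to\infty$.
- (S3) The sites are independent and uniform on $[0,1]^d$, and independent of $Z$ and of the errors. The information $I(B)$ is computed conditionally on the sites.

The Matérn density $(\kappa^2+|\omega|^2)^{-\nu-d/2}$ satisfies (S1) and (S2) with $\lambda=d/(d+2\nu)$. In this parameterization $\sigma^2$ is the usual microergodic parameter. The conditions also hold for the space-time densities
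$$\{(a_1^2+|\omega_S|^2)^{\alpha_1}+c\,(a_2^2+\omega_T^2)^{\alpha_2}\}^{-\gamma}$$
of Stein (2005), with $\lambda=(d-1)/(2\alpha_1\gamma)+1/(2\alpha_2\gamma)<1$.

Let $\mathcal G$ be the set of real, even, smooth, compactly supported functions that equal one near the origin. For $g\in\mathcal G$, put
$$u_g(z)=\int e^{i\xi'z}\,\frac{1-g(\xi)}{q(\xi)}\,d\xi .$$
Define
$$\Lambda_0=\inf_{g\in\mathcal G}\Big\{\int g^2\,d\xi+\sup_z u_g(z)^2\Big\},$$
$$\Lambda(b)=\inf_{g\in\mathcal G}\Big\{\int\frac{g^2}{1+2q}\,d\xi+\sup_{|F|\le b}\int_Fu_g^2\,dz\Big\},\qquad 0<b\le\infty,$$
where $|F|$ is the volume of $F\subset\mathbb R^d$. These constants depend on the model only through $q$.

### 3.2 The Efficiency Curve

**Proposition 2.** Assume model (1) and (S1)–(S3), with $\sigma^2$ and $\tau^2$ fixed. Let $n\to\infty$ and $B\to\infty$, and put $b_n=2B(n\rho)^\lambda/n^2$. The following equivalences hold in probability.

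(i) If $b_n\to0$, then
$$I(B)\sim\tfrac12\Lambda_0\,(2\rho^2B)^{\lambda/(2-\lambda)} .$$

(ii) If $b_n\to b\in(0,\infty]$, then
$$I(B)\sim\tfrac12\Lambda(b)\,(n\rho)^\lambda .$$

All the constants are positive and finite, and $\Lambda(b)$ increases to $\Lambda(\infty)=\int(1+q)^{-2}d\xi$. In both cases the optimum is attained asymptotically by a weighted sum of at most $B$ squared differences, which is unbiased for $\sigma^2$ at every $(\mu,\sigma^2,\tau^2)$.

**Remarks:**

1. The best efficiency $I(B)/I(\infty)$ tends to zero if and only if $B=o(n^{2-\lambda})$. It tends to $\Lambda(b)/\Lambda(\infty)$ in case (ii), and hence to one when $B/n^{2-\lambda}\to\infty$.

2. The formula in (i) does not involve $n$. Below the critical budget, $B$ pairs are worth as much as the full likelihood of a sample whose size has order $B^{1/(2-\lambda)}$.

3. The upper bound splits a change in $\sigma^2$ into two parts. The low-frequency part affects few degrees of freedom. The high-frequency part changes each individual covariance very little, so it can be detected only with many pairs. The function $g$ describes the split.

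4. Further unknown parameters can only lower $I(B)$. For the Matérn model with $d\le3$, the range need not be known to approach the optimal mean squared error; see the end of Appendix B.

### 3.3 Arbitrary Sites and Non-Gaussian Data

Pairwise likelihood is often used when the field is latent (Heagerty and Lele 1998). The upper bound extends to that case under the following condition, in which dots denote derivatives in $z$.

- (L) Given $Z$, the $Y_i$ are independent with positive density $m(y\mid Z(s_i))$. For each $y$, the functions $m,\dot m,\ddot m$ are bounded and continuous in $z$, and both derivatives integrate to zero in $y$. The constants
$$J_1=E\big[\{E[(\dot m/m)^2\mid Z]\}^2\big]>0,\qquad J_2=E[(\ddot m/m)^2]$$
are finite.

This covers the Poisson log-linear, logit, and probit models. Definition (2) applies without change.

**Proposition 3.** Assume (S1) and (S2). In model (1), as $B\to\infty$,
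$$I(B)\le\{\tfrac12+o(1)\}\Lambda_0\,(2\rho^2B)^{\lambda/(2-\lambda)},$$
uniformly over $n$ and over all sets of distinct sites in $[0,1]^d$. Under (L) in place of (1), the same bound holds for $\log\sigma^2$, with $\rho^2B$ replaced by $\sigma^4(J_1B+J_2n/4)$.

Thus no placement of the sites improves on Proposition 2(i), even in the constant.

### 3.4 Increasing Domain

Proposition 1 also separates the two examples of Bevilacqua et al. (2012), once a nugget is added. Part (i) below is a standard consequence of weak dependence, included for comparison.

**Proposition 4.** Consider model (1) on the grid $\{1,\dots,L\}^2$, so that $n=L^2$. Let $\sigma^2$ and $\tau^2$ be known, and let $\theta>0$ be scalar.

(i) If $K(h)=\sigma^2e^{-\theta|h|}$, then $I(B)/I(\infty)\to1$ whenever $B/n\to\infty$.

(ii) If $K(h)=\sigma^2\sin(\theta|h|)/(\theta|h|)$, there are constants $c,C>0$ such that, for all large $L$ and all $B\ge2$,
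$$c\min(B,n^{3/2})\le I(B)\le CB .$$

For the wave model, any scheme with $O(n)$ pairs therefore has efficiency $O(n^{-1/2})$.

## 4. EXAMPLES

### 4.1 Matérn Models and Cutoff Weights

Table 1. Orders given by Proposition 2 for Matérn models with a nugget

| $d$ | $\nu$ | Fisher information | $I(B)$ below the critical budget | Critical budget | Best efficiency when $B\asymp n$ |
|---|---|---|---|---|---|
| 1 | 1/2 | $n^{1/2}$ | $B^{1/3}$ | $n^{3/2}$ | $n^{-1/6}$ |
| 2 | 1/2 | $n^{2/3}$ | $B^{1/2}$ | $n^{4/3}$ | $n^{-1/6}$ |
| 2 | 3/2 | $n^{2/5}$ | $B^{1/4}$ | $n^{8/5}$ | $n^{-3/20}$ |
| 3 | 1/2 | $n^{3/4}$ | $B^{3/5}$ | $n^{5/4}$ | $n^{-3/20}$ |

Cutoff weights can fall far short of these orders. Let $\nu<1$, and suppose that only differences at distance at most $\delta$ are used. Since $A\mathbf 1=0$,
$$1=-\sum_{i\ne j}A_{ij}\{K(0)-K(s_i-s_j)\}\le C\delta^{2\nu}(B\operatorname{tr}A^2)^{1/2}.$$
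By (5), the information is at most $CB\delta^{4\nu}$.

Under (S3), a cutoff that selects $B\to\infty$ pairs has $\delta^d\asymp B/n^2$. For the planar exponential model it gives information $O(B^2/n^2)$. This is bounded when $B\asymp n$, whereas the best pairs give order $n^{1/2}$.

### 4.2 The Exponential Model on the Line

Here $q(\xi)=\xi^2$, and Appendix B shows that $\Lambda_0=48^{-1/3}$. For $B\to\infty$ with $B=o(n^{3/2})$,
$$V(B)\sim2\{24/(\rho^2B)\}^{1/3}.$$
An optimal limiting design puts half of the pairs at a negligible lag and half at lag $\{24/(\rho^2B)\}^{1/3}$.

At $B=2n$, the formula equals the relative asymptotic variance of the two-scale estimator of Zhang, Mykland, and Aït-Sahalia (2005) under constant volatility and Gaussian noise. That estimator uses about $2n$ pairs.

## 5. CONCLUSIONS

With a nugget, the choice of pairs and weights is essentially a convex problem. A linear number of pairs is nearly efficient for the exponential model on an expanding grid. It has vanishing efficiency for the wave model on that grid, and for the variance parameter of the densely sampled fields in Proposition 2.

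The results have limits. The optimum is local, like the Godambe criterion, since the best tuning depends on $\rho$. We do not study plug-in tuning or limit distributions. The optimal weights have both signs, so they need not come from a likelihood with nonnegative weights. Models outside (S1) and (S2), such as separable ones, fall under Proposition 1 but not Proposition 2. For non-Gaussian data we prove only the upper bound.

Finally, our cost is the number of pairs. Methods that aggregate the data or use fast transforms can evaluate dense quadratic forms cheaply, and the bounds do not restrict their running time.

## APPENDIX A: PROOF OF PROPOSITION 1

Taking $\pi$ to be the indicator of the support of $A$ gives $V_c\le V$. Replacing $\pi$ by $c\pi$ gives $V_c(cB)\le V_c(B)/c$ for $0<c\le1$.

*Rounding.* Suppose that we have a set $E_0$ of pairs and a number $\Gamma\ge1$. Suppose also that, for each pair $e\notin E_0$, there is a symmetric matrix $T_e$ such that:

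- its entry at $e$ is one, and its other nonzero off-diagonal entries lie in $E_0$;
- $\operatorname{tr}(T_e\Sigma_k)=0$ for all $k$;
- $v(T_e)\le4\tau^4\Gamma$.

Given $(A,\pi)$ with finite objective in (4), draw independent Bernoulli variables $X_e$ with means $\pi_e$, and put
$$\tilde A=A+\sum_{e\notin E_0,\ \pi_e>0}(X_e/\pi_e-1)A_eT_e .$$
Then $\tilde A\in\mathcal A$, and its cost is at most $|E_0|+\sum X_e$. By independence,
$$Ev(\tilde A)=v(A)+\sum A_e^2(\pi_e^{-1}-1)v(T_e),$$
which is at most $\Gamma$ times the objective.

*Part (i).* For $e=\{i,j\}$, let $T_e^0$ be the matrix of the form $-(Y_i-Y_j)^2$. Then $v(T_e^0)\le32\max_i\Sigma_{ii}^2$. Put $d_e=(\operatorname{tr}T_e^0\Sigma_k)_k$, and let $E_0$ index a basis of maximal volume among these vectors. By Cramer's rule, $d_e=\sum_{f\in E_0}c_fd_f$ with $|c_f|\le1$. The matrices $T_e=T_e^0-\sum c_fT_f^0$ meet the requirements with $\Gamma=8(1+p)^2(\max_i\Sigma_{ii}/\tau^2)^2$.

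Round a solution with budget $B/4$. By Markov's inequality, the cost is at most $p+B/2\le B$ with probability at least $1/2$. Hence $V(B)\le2\Gamma V_c(B/4)\le8\Gamma V_c(B)$.

*Part (ii).* Let $m=\lceil\epsilon^{-2}\rceil$. In each group choose $m$ anchor sites, or all its sites if there are fewer. For any other site $i$, let $R_i$ be $Y_i$ minus the average over the anchors of its group. Then $\operatorname{var}(R_i-\varepsilon_i)\le2\epsilon^2\tau^2$.

For a pair $e=\{i,j\}$ without anchors, let $T_e^0$ be the matrix of $2R_iR_j$, and define $d_e$ as before. This form is within $C\epsilon\tau^2$ of $2\varepsilon_i\varepsilon_j$ in $L^2$. The variables $2\varepsilon_i\varepsilon_j$ are orthogonal, with norm $2\tau^2$.

Work in the span of the $d_e$. Choose a set $F$ of $m+p$ such pairs that maximizes $\det\sum_{f\in F}d_fd_f'$, or take all the pairs if there are fewer. For $e\notin F$, put $G=\sum_{f\in F\cup\{e\}}d_fd_f'$ and $h_f=d_f'G^{-1}d_f$.

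Removing $f$ multiplies $\det G$ by $1-h_f$, so $h_e$ is the smallest of these numbers. Their sum is at most $p$, whence $h_e\le p/(m+p+1)$. The least-norm solution of $d_e=\sum_{f\in F}c_fd_f$ therefore satisfies
$$\sum c_f^2=\frac{h_e}{1-h_e}\le\frac p{m+1}\le p\epsilon^2,\qquad\sum|c_f|\le p .$$
Thus $T_e=T_e^0-\sum c_fT_f^0$ meets the requirements with $\Gamma=1+C_p\epsilon$. Here $E_0$ consists of $F$ and all pairs containing an anchor, so $|E_0|\le nNm+m+p\le\epsilon B$.

Round a solution with budget $(1-2\epsilon)B$. By Chebyshev's inequality, the cost exceeds $B$ with probability at most $1/(\epsilon^2B)\le\epsilon$. Hence $V(B)\le\Gamma V_c(B)/\{(1-\epsilon)(1-2\epsilon)\}$. $\square$

## APPENDIX B: PROOF OF PROPOSITION 2

### B.1 Scaling

Rescale the data so that $\sigma^2=1$. Then $\mathcal A=\{A:\operatorname{tr}(AK)=1,\ \operatorname{tr}A=0\}$.

- In case (i), put $x=(2B/\tau^4)^{1/(2-\lambda)}$, $(t,\beta)=(0,1)$, and $\Lambda=\Lambda_0$.
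- In case (ii), put $x=n/\tau^2$, $(t,\beta)=(1,b)$, and $\Lambda=\Lambda(b)$.

In both cases
$$x\to\infty,\qquad t_n=\tau^2x/n\to t,\qquad\beta_n=2B\tau^{-4}x^{\lambda-2}\to\beta,$$
and the claim is that $I(B)\sim\Lambda x^\lambda/2$. Moreover,
$$\Lambda=\inf_{g\in\mathcal G}\sup_{w\in\mathcal W}\Big\{\int\frac{g^2}{1+2tq}\,d\xi+\int u_g^2\,dw\Big\},\tag{B.1}$$
where $\mathcal W$ consists of the positive measures $w$ of mass at most $\beta$ such that $tw$ is at most Lebesgue measure.

The volume of $\{q\le y\}$ is proportional to $y^\lambda$. So $(1-g)/q\in L^1\cap L^2$, and $u_g\in C_0\cap L^2$. Since $f\asymp1/(1+q)$,
$$xf(D_x\xi)\le C/q(\xi),\qquad xf(D_x\xi)\to1/q(\xi)\quad(\xi\ne0).\tag{B.2}$$

By homogeneity, $q(\omega)\asymp\sum_j|\omega_j|^{1/e_j}$. Hence $f(\omega-\eta)/f(\omega)$ and its reciprocal are at most $C\{1+q(\eta)\}$. For fixed $\eta$ the ratio tends to one as $|\omega|\to\infty$, as is seen by writing $\omega=D_y\xi$ with $q(\xi)=1$. By dominated convergence, for real $\chi\in C_c^\infty$ and $r\in\{-1,1,2\}$,
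$$f(\omega)^{-r}\int|\hat\chi(\eta)|^2f(\omega-\eta)^r\,d\eta\ \text{ is bounded, and tends to }\int\chi^2\text{ as }|\omega|\to\infty .\tag{B.3}$$

### B.2 Duality

Call $(\alpha,w)$ *admissible* if:

- $\alpha\neq0$ is real and even, with $\hat\alpha\in C_c^\infty(\mathbb R^d\setminus\{0\})$;
- $w\ge0$ is an even bounded function with $\int w<\beta$ and $t\sup w<1$.

Put
$$\ell(\alpha)=\int\frac{\hat\alpha}q\,d\xi,\qquad \mathcal N(\alpha,w)=\int\frac{\hat\alpha^2(1+2tq)}{q^2}\,d\xi+\int\frac{\alpha^2}w\,dz .$$

**Lemma.** $\Lambda=\sup\ell(\alpha)^2/\mathcal N(\alpha,w)$, the supremum being over admissible pairs.

*Proof.* For $g\in\mathcal G$,
$$\ell(\alpha)=\int\hat\alpha g/q\,d\xi+\int\alpha u_g\,dz.\tag{B.4}$$
The Cauchy–Schwarz inequality gives $\ell^2\le\Lambda\mathcal N$. In particular $0<\Lambda<\infty$.

Suppose that $\beta=\infty$. Even test functions supported away from zero are dense among the even functions of each weighted $L^2$ space involved. Parseval's identity and pointwise minimization in (B.1) therefore give $\Lambda=\int(1+q)^{-2}d\xi$. With $w=(1-c)\min(1,|\alpha|/c)$ and $c\downarrow0$, we have $\mathcal N\to\int\hat\alpha^2(1+q)^2q^{-2}d\xi$. Letting $\hat\alpha$ approach $q/(1+q)^2$ proves the claim.

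Now let $\beta<\infty$. The set $\mathcal W$ is convex and weak* compact in the dual of $C_0$. The expression in (B.1) is continuous and affine in $w$, and convex in $g$. Under these conditions the minimax theorem (Fan 1953) gives $\inf_g\max_w=\max_w\inf_g$. Let $w_0$ be a maximizer. We may take it symmetric, because each $u_g$ is even.

The pairs $(g,u_g)$ form an affine subspace of $L^2(d\xi/(1+2tq))\oplus L^2(w_0)$. Let $(\bar g,\bar u)$ be the point of its closure nearest to zero. Its squared norm is $\Lambda$, and so is its inner product with every $(g,u_g)$. For the finite even measure $\alpha_0=\bar u\,w_0$, this says that
$$\int\frac{\bar gg}{1+2tq}\,d\xi+\int\frac{\hat\alpha_0(1-g)}q\,d\xi=\Lambda\qquad(g\in\mathcal G).$$
Varying $g$ yields $\hat\alpha_0/q=\bar g/(1+2tq)$ almost everywhere. Consequently
$$\ell(\alpha_0)=\Lambda=\int\frac{\hat\alpha_0^2(1+2tq)}{q^2}\,d\xi+\int\bar u^2\,dw_0 .$$
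Since $\hat\alpha_0$ is continuous and $q^{-2}$ is not integrable at zero, $\hat\alpha_0(0)=0$. We smooth $(\alpha_0,w_0)$ in three steps.

1. Convolve both measures with an even Schwartz probability density whose Fourier transform has compact support. The resulting functions satisfy $w_1\in\mathcal W$ and, by Cauchy–Schwarz, $\int\alpha_1^2/w_1\le\int\bar u^2dw_0$. As the density concentrates at zero, the two frequency integrals converge by dominated convergence.

2. Take an even $\psi$ with $\hat\psi\in\mathcal G$ and $0\le\hat\psi\le1$. Subtract $\alpha_1*r^{-d}\psi(\cdot/r)$ from $\alpha_1$, so that the transform vanishes near zero. As $r\to\infty$, the subtracted term tends to zero uniformly, and also in $L^1$ because $\int\alpha_1=0$. The frequency integrals again converge.

3. Multiply by $\psi(\cdot/r_1)/\psi(0)$, which makes the transform smooth. As $r_1\to\infty$, the change tends to zero in $L^1$ and uniformly. The transforms converge uniformly, with supports in a fixed compact set that excludes zero.

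We obtain $\alpha=\alpha_1+\Delta$, with $\Delta$ arbitrarily small in $L^1\cap L^\infty$. Now
$$\alpha^2/(w_1+|\Delta|)\le\alpha_1^2/w_1+|\Delta|.$$
Taking $w=(w_1+|\Delta|)/(1+c)$ with a suitable small $c$ gives an admissible pair, with $\ell^2/\mathcal N$ arbitrarily close to $\Lambda$. $\square$

Every admissible $w$ is integrable, so the lemma also shows that $\Lambda(b)\uparrow\Lambda(\infty)$.

### B.3 Upper Bound for the Information

Fix $g\in\mathcal G$, and put $g_1=g/(1+2tq)$, $g_2=g-g_1$, and $g_3=1-g$. Let $K_r$ have Fourier transform $g_r(D_x^{-1}\omega)f(\omega)$, so that $K=K_1+K_2+K_3$. We use the same symbols for the matrices at the sites. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with squared norm $\int|\hat F|^2/f\,d\omega$.

Choose $\chi\in C_c^\infty$ equal to one on the cube, and put $F(s,\tilde s)=\chi(s)K_1(s-\tilde s)$. For every symmetric $A$, the reproducing property in $\mathcal H\otimes\mathcal H$ gives
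$$\operatorname{tr}(AK_1)\le N_1\operatorname{tr}(AKAK)^{1/2},\tag{B.5}$$
where, by (B.3),
$$N_1^2=\|F\|^2=\iint\frac{|\hat\chi(\eta)|^2g_1(D_x^{-1}\omega)^2f(\omega)}{f(\omega-\eta)}\,d\eta\,d\omega=x^\lambda\Big\{\int\chi^2\int g_1^2\,d\xi+o(1)\Big\}.$$

The reproducing property in $\mathcal H$, applied to each column of $A$, gives
$$\operatorname{tr}(AK_2)\le N_2\operatorname{tr}(AKA)^{1/2},\qquad N_2^2=n\|K_2\|_{\mathcal H}^2 .$$
In case (i), $N_2=0$. In case (ii), (B.2) gives
$$\frac{N_2^2}{2\tau^2}=x^\lambda\Big\{\int\frac{2qg^2}{(1+2q)^2}\,d\xi+o(1)\Big\}.$$

Let $A\in\mathcal A$ have cost at most $B$, and let $E$ be its off-diagonal support, which has at most $2B$ ordered pairs. Because $\operatorname{tr}A=0$,
$$\operatorname{tr}(AK_3)\le N_3(\operatorname{tr}A^2)^{1/2},\qquad N_3^2=\sum_{(i,j)\in E}K_3(s_i-s_j)^2 .$$
The three traces sum to one. By (5) and Cauchy–Schwarz,
$$2/v(A)\le N_1^2+N_2^2/(2\tau^2)+N_3^2/\tau^4.\tag{B.6}$$

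By (B.2), $K_3(h)=x^{\lambda-1}u^{(x)}(D_xh)$, where $u^{(x)}\to u_g$ uniformly and in $L^2$. In case (i) it follows, for any sites, that
$$N_3^2/\tau^4\le x^\lambda\{\sup u_g^2+o(1)\}.$$

In case (ii), for any $c\ge0$ and simultaneously for all $E$,
$$\frac{N_3^2}{\tau^4x^\lambda}\le cb_n+\frac{x^\lambda}{n^2}\sum_{i\ne j}\big\{u^{(x)}(D_x(s_i-s_j))^2-c\big\}_+ .$$
The last term has mean at most $\int(u_g^2-c)_++o(1)$. Its variance is $O(x^\lambda/n^2+1/n)$, the two terms coming from identical pairs and from pairs with one common site. Finally,
$$\inf_{c\ge0}\Big\{cb+\int(u_g^2-c)_+\Big\}=\sup_{|F|\le b}\int_Fu_g^2,$$
where we take $c=0$ if $b=\infty$.

Insert these bounds in (B.6), let $\int\chi^2\downarrow1$, and optimize over $g$. This gives
$$I(B)\le\{\Lambda/2+o_P(1)\}x^\lambda.\tag{B.7}$$

### B.4 An Estimator Attaining the Bound

We may assume that $n=o(B)$. In case (ii) this is automatic. In case (i), keep only the first $\min(n,\lfloor B^c\rfloor)$ observations, where $1/(2-\lambda)<c<1$. This preserves $b_n\to0$.

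Fix a small $\epsilon>0$. Choose an admissible pair with $\ell(\alpha)=1$ and $\mathcal N(\alpha,w)\le(1+\epsilon)/\Lambda$. Now take $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\epsilon$. Define
$$a(h)=x\alpha(D_xh),\qquad M(s,\tilde s)=\chi(s)a(s-\tilde s)\chi(\tilde s),\qquad\pi_{ij}=t_n^2\,w(D_x(s_i-s_j)).$$
Then $\hat a(\omega)=x^{1-\lambda}\hat\alpha(D_x^{-1}\omega)$, and $\pi_{ij}\le1$ for large $n$.

*Local centering.* Reserve two disjoint pilot samples of fixed size $n_0$. Take a smooth partition of unity on the cube, subordinate to finitely many small balls centered in it. For $r=1,2$, let $\hat Z_r(s)$ be the combination, with these weights, of the averages of pilot sample $r$ over the balls. Put $W_r=\mu+Z-\hat Z_r$.

Choose the balls small and then $n_0$ large. With probability at least $1-\epsilon$, every ball then contains enough sites of each pilot sample to ensure that
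$$\sup_s\operatorname{var}W_r(s)\le\epsilon^2\tau^2.$$
We condition on pilot sites with this property. All bounds below are uniform over such sites.

*The statistic.* For the other $n_1=n-2n_0$ observations, put $R_{ri}=Y_i-\hat Z_r(s_i)=\varepsilon_i+W_r(s_i)$. Given the sites, draw independent Bernoulli variables $X_{ij}$ with means $\pi_{ij}$, and set
$$Q=\binom{n_1}2^{-1}\sum_{i<j}\frac{X_{ij}}{\pi_{ij}}h_{ij},\qquad h_{ij}=\tfrac12M(s_i,s_j)(R_{1i}R_{2j}+R_{2i}R_{1j}).$$
Terms with $\pi_{ij}=0$ are omitted. For these, $h_{ij}=0$ almost surely, since $\int\alpha^2/w<\infty$.

Each product in $h_{ij}$ multiplies two contrasts formed from disjoint observations. Hence $Q=Y'AY$ with $A\mathbf 1=0$ and $\operatorname{tr}A=0$.

The count $\sum X_{ij}$ has mean at most $(B/\beta_n)\int w$ and variance $O(B+B^2/n)$. At most $2n_0n=o(B)$ pairs involve a pilot site. Since $\int w<\beta$, the cost is at most $B$ with probability tending to one.

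*Its variance.* Given the field and the pilot data, $Q$ is an incomplete U-statistic in the independent variables $(s_i,\varepsilon_i)$. Write $M$ also for the integral operator with kernel $M$. The conditional mean and first projection are
$$Q_0=\int W_1\,MW_2,\qquad \bar h_i=\tfrac12\{R_{1i}(MW_2)(s_i)+R_{2i}(MW_1)(s_i)\}.$$
Counting pairs of terms with one or two common indices gives
$$\operatorname{var}Q\le\operatorname{var}Q_0+\frac4{n_1}E\bar h_i^2+\frac2{n_1(n_1-1)}E\frac{h_{ij}^2}{\pi_{ij}} .\tag{B.8}$$

On the support of $\hat a$, $|\omega|$ is at least a constant times a positive power of $x$. So, for any fixed smooth $l$, $\sup|Ml|$ decays faster than every power of $x$. Each $W_r-Z$ is a finite Gaussian combination of such functions. We may therefore replace $MW_r$ by $MZ$, and $Q_0$ by $\int Z\,MZ$, with negligible error in (B.8).

For the first term, regard $a$ and $K$ as convolution operators and $\chi$ as a multiplication operator. With Hilbert–Schmidt norms, (B.2) and (B.3) give
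$$\operatorname{var}\int Z\,MZ=2\operatorname{tr}\{(a\chi K\chi)^2\}\le2\|a\chi K\|_{HS}^2=2\iint\hat a(\omega)^2|\hat\chi(\eta)|^2f(\omega-\eta)^2\,d\eta\,d\omega,$$
which is at most $\{2+o(1)\}x^{-\lambda}\int\hat\alpha^2q^{-2}d\xi$.

For the second term,
$$\int E(MZ)(s)^2ds\le\iint\hat a(\omega)^2|\hat\chi(\eta)|^2f(\omega-\eta)\,d\eta\,d\omega\le\{1+o(1)\}x^{1-\lambda}\int\frac{\hat\alpha^2}q\,d\xi .$$
Centered jointly Gaussian variables satisfy $E[U^2\tilde U^2]\le3EU^2E\tilde U^2$, and $\varepsilon_i$ is independent of $Z$. So the second term is at most
$$4x^{-\lambda}\Big\{(1+C\epsilon)\,t\int\hat\alpha^2/q\,d\xi+o(1)\Big\}.$$

For the third term, the same moment inequality gives
$$E\frac{h_{ij}^2}{\pi_{ij}}\le(1+C\epsilon)\frac{\tau^4x^{2-\lambda}}{t_n^2}\int\frac{\alpha^2}w=(1+C\epsilon)\,n^2x^{-\lambda}\int\frac{\alpha^2}w .$$
Adding the three terms,
$$\operatorname{var}Q\le2x^{-\lambda}\{1+C\epsilon+o(1)\}/\Lambda.\tag{B.9}$$
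Also, by (B.2) and (B.3),
$$EQ=\iint\hat a(\omega)|\hat\chi(\eta)|^2f(\omega-\eta)\,d\eta\,d\omega+o(x^{-\lambda})\to\int\chi^2.\tag{B.10}$$

*Conclusion.* Given the sites and the $X_{ij}$, the mean of $Q$ is $\operatorname{tr}(AK)$ and its variance is $v(A)$. Thus $Ev(A)\le\operatorname{var}Q$, and $\operatorname{tr}(AK)\to\int\chi^2$ in probability.

Let $V^*\ge V(B)$ be the minimum in (3) under the further constraint $A\mathbf 1=0$, and put $\Xi_n=\Lambda x^\lambda V^*/2$. The matrix $A/\operatorname{tr}(AK)$ shows that
$$E[\Xi_n1_{G_n}]\le1+C\epsilon+o(1)$$
for an event $G_n$ of probability at least $1-\epsilon-o(1)$. By (B.7), $E(1-\Xi_n)_+\to0$. Hence $E[(\Xi_n-1)_+1_{G_n}]\le C\epsilon+o(1)$.

Since $\epsilon$ is arbitrary, $\Xi_n\to1$ in probability. With (B.7), this proves (i) and (ii). For a matrix $A$ attaining $V^*$, the estimator $Y'AY/\operatorname{tr}(AK/\sigma^2)$ is unbiased at every $(\mu,\sigma^2,\tau^2)$. $\square$

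### B.5 Two Complements

*Unknown Matérn range.* The statistic $Q$ depends on $f$ only through $q$ and the size of the balls. One size serves all $\kappa$ in a compact subset of $(0,\infty)$. Expand $f(\omega-\eta)$ to second order in (B.10). The linear term vanishes because $|\hat\chi|^2$ is even, and $fq=1+O(|\omega|^{-2})$.

So $Q/\int\chi^2$ has bias $O(x^{-2\lambda/d})$, whose square is $o(x^{-\lambda})$ for $d\le3$. Its mean squared error therefore satisfies the bound (B.9), with the same conditioning on the pilot sites and averaging over the other sites and the $X_{ij}$.

*The constant in Section 4.2.* Let $r=48^{1/3}$ and $G(z)=(1-|z|/r)_+/r$. The measure $\alpha=(2\delta_0-\delta_r-\delta_{-r})/r$ has $\hat\alpha/\xi^2=r\hat G$, $\ell(\alpha)=1$, and total variation $4/r$. Identity (B.4) holds for this measure and gives
$$1\le\Lambda_0(2r/3+16/r^2)=\Lambda_0r.$$

Conversely, $(1-\hat G)/\xi^2$ is the transform of $u(z)=(r/6)(1-|z|/r)_+^3$. Every admissible $\alpha$ integrates to zero, so
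$$\ell(\alpha)=\int\hat\alpha\hat G\,\xi^{-2}d\xi+\int\alpha\,(u-r/12)\,dz .$$
It follows that $\ell^2\le\mathcal N\{2/(3r)+r^2/144\}=\mathcal N/r$. By the lemma, $\Lambda_0=1/r$.

## APPENDIX C: PROOF OF PROPOSITION 3

The bound for model (1) is case (i) of Section B.3, which uses neither $n$ nor (S3).

Under (L), rescale $Z$ so that $\sigma^2=1$; this multiplies $J_1$ and $J_2$ by $\sigma^4$. Use the split $K=K_1+K_3$ with $t=0$ and $x^{2-\lambda}=2(J_1B+J_2n/4)$.

Let $\varphi$ be the density of $(Z(s_i))_i$. The score for $\log\sigma^2$ is $E[S^{(1)}+S^{(3)}\mid Y]$, where
$$S^{(r)}=\tfrac12\sum_{i,j}K_r(s_i-s_j)\,\partial_i\partial_j\varphi/\varphi .$$
Taking $A=K^{-1}K_1K^{-1}$ in (B.5) shows that $\operatorname{var}S^{(1)}=\frac12\operatorname{tr}\{(K^{-1}K_1)^2\}\le N_1^2/2$.

Write $m_i=m(Y_i\mid Z(s_i))$. Put $H_{ij}=\dot m_i\dot m_j/(m_im_j)$ for $i\ne j$, and $H_{ii}=\ddot m_i/m_i$. Two integrations by parts give
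$$E[\partial_i\partial_j\varphi/\varphi\mid Y]=E[H_{ij}\mid Y].$$
Given $Z$, the $H_{ij}$ with $i\le j$ are centered and mutually orthogonal. Also, $H_{ij}$ is orthogonal to every function of a block that omits $i$ or $j$.

Let $\phi$ be admissible in (2), and let $\mathcal E$ be its set of unordered pairs. Then
$$1=\operatorname{cov}\Big(\phi,\ S^{(1)}+\sum_{\{i,j\}\in\mathcal E}K_3(s_i-s_j)H_{ij}+\tfrac12K_3(0)\sum_iH_{ii}\Big).$$
The terms of the second argument are orthogonal. Moreover, $EH_{ij}^2\le J_1$ for $i\ne j$ by Cauchy–Schwarz, and $EH_{ii}^2=J_2$. Therefore
$$I(B)\le\tfrac12N_1^2+(J_1B+J_2n/4)\sup K_3^2=\tfrac12x^\lambda\Big\{\int\chi^2\int g^2d\xi+\sup u_g^2+o(1)\Big\}.$$
Optimizing over $\chi$ and $g$ completes the proof. $\square$

## APPENDIX D: PROOF OF PROPOSITION 4

Write $\dot K=\partial K/\partial\theta$.

(i) Call a matrix banded if it vanishes beyond a lag that does not depend on $L$. Both $\Sigma$ and $\dot K$ are limits of banded matrices in operator norm, uniformly in $L$. The spectrum of $\Sigma$ lies in a fixed interval $[\tau^2,C]$. Polynomial approximation gives the same property for $\Sigma^{-1}$, and hence for $A^*=\Sigma^{-1}\dot K\Sigma^{-1}$.

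Thus there is a symmetric $A$ of cost at most $C_\epsilon n$ with $\operatorname{tr}\{(A-A^*)^2\}\le\epsilon^2n$. Since $I(\infty)=\frac12\operatorname{tr}(A^*\dot K)\asymp\operatorname{tr}\dot K^2\asymp n$, we obtain
$$\operatorname{tr}(A\dot K)^2/v(A)\ge(1-C\epsilon)I(\infty).$$

(ii) Here
$$\dot K(h)=\frac{\sigma^2}\theta\Big\{\cos(\theta|h|)-\frac{\sin(\theta|h|)}{\theta|h|}\Big\}$$
is bounded and vanishes at zero. For $A\in\mathcal A$ of cost at most $B$, this gives $1\le C(B\operatorname{tr}A^2)^{1/2}$. By (5), $I(B)\le CB$.

For the lower bound, we first show that $\sum_j\cos(2\theta|s_i-s_j|)=o(n)$, uniformly in $i$. Tile the grid by squares of side $m$. On a tile far from $s_i$ in direction $u$, the phase is nearly affine, with gradient $2\theta u$. The average over the tile is small for large $m$, uniformly outside any neighborhood of the finitely many unit vectors with $2\theta u\in2\pi\mathbb Z^2$. Let $L\to\infty$, then $m\to\infty$, and then shrink the neighborhood. This proves the claim, and hence $\operatorname{tr}\dot K^2\asymp n^2$.

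Next, the spectral density of $K$ is proportional to $(\theta^2-|\omega|^2)^{-1/2}$ on $|\omega|<\theta$. It gives mass $O(L^{-3/2})$ to every disc of radius $1/L$. Take an even $\psi\in C_c^\infty$ equal to one on $[-1,1]^2$.

The operator norm of the matrix $K$ is at most the supremum of the absolute value of the Fourier series of $K(h)\psi(h/L)$ on $\mathbb Z^2$. That series is the periodization of the spectral density convolved with $L^2\hat\psi(L\,\cdot)$. By the rapid decay of $\hat\psi$, it is $O(L^{1/2})$.

For $A=\dot K/\operatorname{tr}\dot K^2$, we now have $v(A)\le CL/n^2=Cn^{-3/2}$ and $\|A\|_1\le C$. Proposition 1(i) and (6) give $V(B)\le C(n^{-3/2}+B^{-1})$. $\square$
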